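\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\val}{\operatorname{val}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1:}}

\title{Proportionality Versus Equilibrium Existence\\
in Project Submission Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a project submission game, proposers decide which of their projects
to put on the ballot. Under the standard proportional voting rules such
games may lack pure Nash equilibria, and we ask if a better rule could
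fix this. We show that, already for unit costs and two proposers, no
deterministic rule that is anonymous, is independent of losers, and
satisfies justified representation (JR) guarantees an equilibrium when
the budget is at least five. For exhaustive rules and sufficiently large
budgets, the same holds for every constant-factor approximation of JR.
The obstacle is that the rule does not know who submitted each project.
Given this information, a rule can have all these properties, satisfy
proportional justified representation, and make submitting everything a
dominant strategy. Such dominant strategies remain impossible under
extended justified representation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Before citizens vote in a participatory budgeting (PB) election, someone
has to fill the ballot. Faliszewski, Janeczko, Kaczmarczyk, Lisowski, and
Pierczy\'nski~\cite{psg} model this stage as a \emph{project submission
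game} (PSG): Each proposer owns several projects, submits some of them,
and wants to receive as much funding as possible. For projects of equal
cost, they found a clear divide. If the city funds the most approved
projects (the BasicAV rule), then withholding never pays. Under
Phragm\'en's rule, the Method of Equal Shares (MES), and the Thiele rules
other than BasicAV, there may be no pure Nash equilibrium at all.

To see what goes wrong, take a town with six equally large districts and
money for three projects. A library society owns projects
$L_1,\dots,L_4$ and a sports club owns $S_1,\dots,S_4$. Each project is
approved by two districts, as shown in Table~\ref{tab:example}. To spread
the funds, the town goes down the list and selects a project if neither of
its districts has been served yet. With everything submitted, it selects
$L_1$, $S_1$, and $L_3$. So the club withholds $S_1$, which gives
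$L_1,S_2,S_3$. The society answers by withholding $L_1$, which gives
$L_2,S_2,L_4$. The club brings back $S_1$ to obtain $L_2,S_1,S_4$, and
then the society brings back $L_1$. Each move doubled the funding of the
group that made it, and we are back at the start.

\begin{table}[h]
\caption{The projects, in the order in which the town considers them.}
\label{tab:example}
\centering\smallskip
\begin{tabular}{lcccccccc}
\toprule
Project & $L_1$ & $L_2$ & $S_1$ & $S_2$ & $L_3$ & $L_4$ & $S_3$ & $S_4$\\
\midrule
Districts & 1, 2 & 1, 3 & 4, 5 & 4, 6 & 3, 6 & 2, 5 & 3, 5 & 2, 6\\
\bottomrule
\end{tabular}
\end{table}

Like the known counterexamples, this one is tailored to a rule that was
not designed with proposers in mind. Our goal is to learn whether some
other proportional rule guarantees an equilibrium, and whether it would
help the rule to know who submitted each project. For the first question,
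we make the following assumptions:
\begin{enumerate}
\item All projects have unit cost, so the budget $k$ is a number of seats.
This only strengthens our negative results, which apply to PB rules
through their behavior on unit-cost elections.
\item The rule is deterministic, \emph{anonymous} (it treats the voters
equally), and \emph{independent of losers} (deleting unselected projects
does not change the outcome). All the rules named above have these
properties. The rule need not be sequential, optimize a score, or treat
the projects symmetrically.
\end{enumerate}
We measure proportionality by justified representation (JR), by its
relaxation $\alpha$-JR, which only protects groups that are $\alpha$
times larger, and by its proportional and extended strengthenings, PJR and
EJR. Our results are as follows:
\begin{description}
\item[Justified Representation.] Under the two assumptions, for every
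$k\geq5$ each JR rule has a two-proposer game without a pure equilibrium.
In this game, each proposer can answer every strategy of the other so as
to win at least $k-3$ seats. Nonexistence extends to $\alpha$-JR for
$\alpha<2$ and $k>4\alpha/(2-\alpha)$ (Theorem~\ref{thm:jr}).
\item[Approximate Representation.] If the rule also fills all the seats,
then nonexistence extends to $\alpha$-JR for every constant $\alpha$ and
all sufficiently large $k$ (Theorem~\ref{thm:alpha}).
\item[Proposer-Aware Rules.] There is a rule that sees the owner of each
project, meets both assumptions, fills all the seats, satisfies PJR, and
makes full submission a dominant strategy (Theorem~\ref{thm:aware}). For
EJR, there is a single game in which full submission is not an
equilibrium under any rule, even a proposer-aware and randomized one
(Theorem~\ref{thm:ejr}).
\end{description}

The main difficulty is that JR says very little about what a rule
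selects. Indeed, by Theorem~\ref{thm:aware} no single game defeats all JR
rules, so the game must be built from the rule. We evaluate the rule on
one very large election, and from its answer we extract several
overlapping subelections whose outcomes are forced by symmetry. Only then
do we decide who owns which project.

One auxiliary proof is in Appendix~\ref{app:proofs}, and
Section~\ref{sec:related} covers related work.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. An \emph{election} consists of a finite set
$C\subset\mathbb{N}$ of unit-cost projects, a set of $n$ voters, and a
budget $k$. Each project $c$ has a \emph{support} $S(c)$, the set of
voters who approve it. A \emph{rule} $f$ for budget $k$ maps each election
with this budget to a set of at most $k$ of its projects, the
\emph{winners}; the other projects are \emph{losers}. The rule may use the
names of the projects in any way, e.g., for tie-breaking. It is
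\emph{exhaustive} if it always selects $\min(k,|C|)$ projects,
\emph{anonymous} if permuting the voters never changes the winners, and
\emph{independent of losers} if deleting a set of losers never changes the
winners.

\paragraph{Proportionality.}
A voter is \emph{represented} if they approve some winner. For
$\alpha\geq1$, an outcome satisfies \emph{$\alpha$-JR} if every project
has fewer than $\alpha n/k$ unrepresented supporters; JR~\cite{jr} is the
case $\alpha=1$. A group of voters is \emph{$j$-cohesive} if it has at
least $jn/k$ members and at least $j$ projects are approved by all of
them. PJR~\cite{pjr} requires that, for each $j$ and each $j$-cohesive
group, at least $j$ winners have a supporter in the group. EJR~\cite{jr}
requires that some member of the group approves at least $j$ winners. EJR
implies PJR, which implies JR. A rule satisfies an axiom if all its
outcomes do. Phragm\'en, MES, proportional approval voting, and the
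Chamberlin--Courant rule all satisfy JR~\cite{book}.

\paragraph{Games.}
A PSG~\cite{psg} is an election together with a rule and a partition of
the projects among proposers $P_1,\dots,P_\ell$. A strategy of $P_i$ is a
nonempty set $s_i\subseteq P_i$. The rule is applied to the election
restricted to $s_1\cup\dots\cup s_\ell$, and the utility of $P_i$ is the
number of winners in $s_i$. A strategy profile is a (pure) \emph{Nash
equilibrium} (NE) if no proposer gains by changing their strategy alone.

\paragraph{Lists.}
The \emph{list} of an election is the sequence of its projects' supports,
in increasing order of the projects' names. A standard use of Ramsey's
theorem (as in the work of Naor and Stockmeyer~\cite{ns}) lets us forget
the names.

\begin{lemma}\label{lem:ramsey}
For each rule and all $n,M\in\mathbb{N}$, there is an infinite set
$H\subseteq\mathbb{N}$ with the following property. In elections with $n$
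voters and at most $M$ projects, all from $H$, the positions of the
winners in the list depend only on the list.
\end{lemma}
\begin{proof}
For $j\leq M$, color each $j$-element set of names with the function that
maps each list of length $j$ to the winning positions under these names.
There are finitely many colors. Apply the infinite Ramsey theorem for
$j=1,\dots,M$ in turn.
\end{proof}

In our nonexistence proofs, the number of voters and a bound on the
lengths of all the lists are determined by $k$, $\alpha$, and a parameter
$t$, independently of the rule. So we apply Lemma~\ref{lem:ramsey} once,
take all names from $H$, and view the rule as acting on lists.

\section{Switch Games}\label{sec:switch}

To rule out an NE we must handle all the subsets that the proposers might
submit, although we will know the rule's behavior on just a few elections.
In this section we show how to make only a few submission decisions
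matter. Throughout, $f$ is independent of losers.

\begin{definition}
A \emph{switch list} $L$ is a list cut into consecutive pieces. Each piece
is either a single project, called a \emph{switch}, or a \emph{block} of
$k$ projects with the same support, and there is at least one block. We
write $T$ for the set of switches. For $X\subseteq T$, the list $L(X)$ is
obtained by deleting the switches outside $X$.
\end{definition}

To \emph{resize} a block is to change the number of its projects, keeping
their support and the place of the block in the list.

\begin{lemma}\label{lem:resize}
For each $X\subseteq T$ there are a set $X'\subseteq X$ and, for each
block $B$, integers $p_B,p'_B\geq0$ with $p_B+p'_B\leq k$, such that the
following holds. If the blocks of $L(X)$ are resized to arbitrary sizes
between $k$ and $4k$, then the winners are exactly $X'$ and the first
$p_B$ and last $p'_B$ projects of each block $B$.
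\end{lemma}
\begin{proof}
Resize each block of $L(X)$ to $4k(k+1)$ projects and apply $f$. Let $X'$
be the set of winning switches. Each block $B$ consists of $k+1$ segments
of length $4k$, so one of them contains no winner. Let $p_B$ and $p'_B$ be
the numbers of winners in $B$ before and after this segment. To obtain a
block of size $s\in\{k,\dots,4k\}$, keep the winners of $B$ and
$s-p_B-p'_B$ projects of the segment. We only delete losers, so the
winners do not change.
\end{proof}

Now resize every block of $L$ to $4k$ projects. Call the first $k$ and the
last $k$ projects of a block \emph{outer}, and the other $2k$
\emph{inner}. Let $W(X)$ be the set of winners when all the block projects
and exactly the switches from $X$ are present. By Lemma~\ref{lem:resize},
$W(X)$ contains no inner project. It has the same switches, and the same
number of projects from each block, as the outcome for $L(X)$.

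A \emph{switch game} is a PSG on this enlarged list with two proposers,
each of whom owns $k$ inner projects of every block. The outer projects
and the switches may be divided in any way. For $\{i,j\}=\{1,2\}$, let
\[
v_i=\min_{X_j\subseteq T\cap P_j}\ \max_{X_i\subseteq T\cap P_i}
|W(X_1\cup X_2)\cap P_i|.
\]

\begin{lemma}\label{lem:game}
In a switch game, $P_i$ can answer every strategy of the other proposer so
as to obtain utility at least $v_i$. Hence, if $v_1+v_2>k$, then the game
has no NE.
\end{lemma}
\begin{proof}
Let $X_j$ be the set of switches that the other proposer submits. Let
$P_i$ submit all their block projects and a set $X_i$ that attains the
maximum. Each block now has between $k$ and $4k$ submitted projects, so
Lemma~\ref{lem:resize} applies. A submitted project that is among the
first $p_B$ (or last $p'_B$) projects of the full block is also among the
first $p_B$ (or last $p'_B$) submitted ones. Thus all the projects in
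$W(X_1\cup X_2)\cap P_i$ win. In an NE the utilities would therefore sum
to at least $v_1+v_2$, but there are at most $k$ winners.
\end{proof}

\section{Nonexistence of Equilibria}\label{sec:main}

Both impossibility theorems use the same gadget. It has $t$ bundles of
switches, and each of the $2^t$ ways of withdrawing bundles hands a group
of seats to a different family of blocks. In the introductory example,
$L_1$ and $S_1$ act as the switches, $L_2$ and $S_2$ are their
replacements, and the last four projects play the role of these families.

\begin{lemma}\label{lem:gadget}
Let $f$ be an anonymous $\alpha$-JR rule for budget $k>\alpha$ that is
independent of losers. Let $N=\lceil k/\alpha\rceil-1$ and $t\geq1$. There
are positive integers $e_1,\dots,e_N$, with sum $\kappa\leq k$, such that
for all integers $1\leq a_1<\dots<a_t<h\leq N$ there is a switch list $L$
as follows.

Its switches are partitioned into bundles $T_1,\dots,T_t$ with
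$|T_r|=e_{a_r}$. Its blocks are partitioned into families $\cK$ (possibly
empty), $\cR_1,\dots,\cR_t$, and $\cF_x$ for $x\subseteq[t]$. For each
$x\subseteq[t]$, writing $X^x=\bigcup_{r\notin x}T_r$, the list $L(X^x)$
has exactly $\kappa$ winners, namely:
\begin{enumerate}
\item all the switches in $X^x$,
\item $e_{a_r}$ projects from $\cR_r$ for each $r\in x$,
\item $\mu=e_h+\dots+e_N$ projects from $\cF_x$, and
\item the remaining ones from $\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\alpha N<k$, we can fix an integer $q$ with
$q(1-\alpha N/k)\geq(t+1)(2N)^k$. The voters are the pairs in
$[q]\times[N]$, and we call $\{i\}\times[N]$ the $i$-th \emph{row}.

\step{The Large Election}
A \emph{digit} is an element of $[2N]$. A digit $d$ is \emph{low} if
$d\leq N$ and \emph{high} otherwise, and its \emph{value} is
$\val(d)=\min(d,2N+1-d)$. Thus the successive digits have values
$1,\dots,N,N,\dots,1$. A \emph{word} is an element $w$ of $[2N]^q$, and its
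support is
\[
S(w)=\{(i,\val(w_i)) : i\in[q]\}.
\]
The list $U$ contains, for each word $w$ in lexicographic order, a block of
$k$ projects with support $S(w)$. Apply $f$ to $U$. Let $e(w)$ be the
number of winners in the block of $w$, and let $\Omega$ be the set of words
with $e(w)>0$. We have $|\Omega|\leq k$.

Call a row \emph{complete} if all its voters are represented. If we pick an
unrepresented voter in each incomplete row, then some word is supported by
all the picked voters. So, by $\alpha$-JR, fewer than $\alpha qN/k$ rows
are incomplete, and at least $(t+1)(2N)^k$ are complete. Each row $i$
defines a function $w\mapsto w_i$ on $\Omega$, and there are at most
$(2N)^k$ such functions. Hence there are complete rows
$i_0<i_1<\dots<i_t$ such that each $w\in\Omega$ has the same digit, denoted
$d(w)$, in all of them. We call $\gamma(w)=\val(d(w))$ the \emph{class} of
$w$. Let $e_j$ be the sum of $e(w)$ over the words $w\in\Omega$ of class
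$j$. As row $i_0$ is complete, each $e_j$ is positive.

\step{Construction}
Fix $a_1<\dots<a_t<h$. For $r\in[t]$, let $\pi_r$ be the permutation of
$[N]$ given by the cycle
\[
a_r\mapsto h\mapsto h+1\mapsto\dots\mapsto N\mapsto a_r .
\]
We will use the fact that
\begin{equation}\label{eq:down}
\pi_r^{-1}(j)<j\qquad\text{for each } j\geq h.
\end{equation}
For $y\subseteq[t]$, let $\pi^y$ be the permutation of the voters that maps
$(i_r,j)$ to $(i_r,\pi_r(j))$ for all $r\in y$ and $j\in[N]$, and fixes
everyone else. For $w\in\Omega$, let $J(w)$ be the set of those $r$ for
which $\pi_r$ moves $\gamma(w)$. That is, $J(w)=[t]$ if $\gamma(w)\geq h$,
$J(w)=\{r\}$ if $\gamma(w)=a_r$, and $J(w)=\emptyset$ otherwise.

A \emph{variant} is a pair $(w,y)$ with $w\in\Omega$ and
$y\subseteq J(w)$. Each variant contributes to $L$ a run of consecutive
projects with support $\pi^y(S(w))$:
\begin{itemize}
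\item If $\gamma(w)=a_r$, then $(w,\emptyset)$ contributes $e(w)$ switches
of $T_r$, and $(w,\{r\})$ contributes a block of $\cR_r$.
\item If $\gamma(w)\geq h$, then $(w,y)$ contributes a block of $\cF_y$.
\item Otherwise, $(w,\emptyset)$ contributes a block of $\cK$.
\end{itemize}
We say that a variant is \emph{present for $x$} if its projects belong to
$L(X^x)$. For such a variant, we obtain a word $\varphi_x(w,y)$ from $w$ by
doing the following for each $r\in J(w)$:
\begin{enumerate}
\item[(a)] If $r\in y\setminus x$, we put in position $i_r$ the digit of
value $\pi_r(\gamma(w))$ that is high if $d(w)$ is low, and low if $d(w)$
is high.
\item[(b)] If $r\in x\setminus y$, we put in position $i_r$ the digit of
value $\pi_r^{-1}(\gamma(w))$ that is low if $d(w)$ is low, and high if
$d(w)$ is high.
\item[(c)] Otherwise, we keep the digit $d(w)$.
\end{enumerate}
All variants are present for $x=\emptyset$. We arrange them in $L$ in the
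lexicographic order of the words $\varphi_\emptyset(w,y)$, which are
distinct, as we show next.

\step{Correctness}
Fix $x\subseteq[t]$. We claim that $\varphi_x$ maps the variants present
for $x$ to distinct words, and orders them in the same way as
$\varphi_\emptyset$ does.

First, case (b) only occurs if $\gamma(w)\geq h$. Indeed, if
$\gamma(w)=a_r$ and $r\in x$, then $(w,\emptyset)$ is not present. Hence,
by~\eqref{eq:down}, if $d(w)$ is low, then (a) gives a digit larger than
$d(w)$ and (b) gives a smaller one. If $d(w)$ is high, then (a) gives a
smaller digit and (b) gives a larger one.

Now compare the words of two present variants, $(w,y)$ and $(w',y')$. If
$d(w)\neq d(w')$, then the comparison is decided within the first $i_0$
positions, which we never modify. If $d(w)=d(w')=d$, then $J(w)=J(w')$.
Consider a position $i_r$ with $r\in J(w)$. If $y$ and $y'$ agree on $r$,
then the two digits there are equal. Otherwise, the variant whose set
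contains $r$ has the larger digit if $d$ is low, and the smaller one if $d$
is high. This is so whether or not $r\in x$. All other positions hold the
digits of $w$ and $w'$. Thus, at every position, the result of the
comparison does not depend on $x$. Moreover, all positions are tied only if
$y=y'$ and $w=w'$. This proves the claim.

Next, permute the voters in $L(X^x)$ by $(\pi^x)^{-1}$. By anonymity, this
does not affect the winners. By the definition of $\varphi_x$, the support
of each present variant $(w,y)$ becomes $S(\varphi_x(w,y))$. So, by the
claim, we can view the permuted list as a sublist of $U$. Specifically, a
variant that contributes a block is identified with the whole block of its
word. A present variant $(w,\emptyset)$ that contributes switches has word
$w$, and we identify it with the $e(w)$ winners in the block of $w$.

For each $w\in\Omega$, the variant $(w,x\cap J(w))$ is present and has word
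$w$. Hence our sublist contains all the winners of $U$. By independence of
losers, $f$ selects $e(w)$ projects of the variant $(w,x\cap J(w))$ for each
$w\in\Omega$, and nothing else. Summing over the classes gives the lemma.
\end{proof}

\subsection{Justified Representation}

If $N$ is sufficiently larger than $k/2$, then two of the bundles can be
single switches, and the proposers play matching pennies.

\begin{theorem}\label{thm:jr}
Let $1\leq\alpha<2$ and $k>4\alpha/(2-\alpha)$. For each rule for budget
$k$ that is anonymous, is independent of losers, and satisfies $\alpha$-JR,
there is a PSG with two proposers and no NE. For $\alpha=1$ this covers all
$k\geq5$, and each proposer can then answer every strategy of the other so
as to obtain utility at least $k-3$.
\end{theorem}
\begin{proof}
Let $N=\lceil k/\alpha\rceil-1$. The bound on $k$ gives $2N-2>k$. We apply
Lemma~\ref{lem:gadget} with $t=2$.

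\step{Construction}
At most $\kappa-N$ of the numbers $e_j$ exceed $1$, and $\kappa-N+2<N$. So
there are $a_1<a_2\leq\kappa-N+2$ with $e_{a_1}=e_{a_2}=1$. Let
$h=a_2+1\leq N$. Then
\[
\mu\geq N-a_2\geq 2N-\kappa-2 .
\]
We form a switch game. For $i\in\{1,2\}$, proposer $P_i$ owns the only
switch of $T_i$ and the outer projects of $\cR_i$. The outer projects of
$\cF_x$ go to $P_1$ if $|x|$ is even, and to $P_2$ if $|x|$ is odd. The
outer projects of $\cK$ go to $P_1$.

\step{Correctness}
Every subset of $T$ equals $X^x$ for some $x\subseteq\{1,2\}$. The set
$W(X^x)$ contains one project from $T_i$ or $\cR_i$ for each $i$, as well as
$\mu$ projects from $\cF_x$ and $\kappa-\mu-2$ projects from $\cK$. Whatever
one proposer does with their switch, the other can choose the parity of
$|x|$. Hence $v_1=\kappa-1$ and $v_2=\mu+1$, so
\[
v_1+v_2=\kappa+\mu\geq2N-2>k .
\]
By Lemma~\ref{lem:game}, there is no NE. For $\alpha=1$ we have $N=k-1$,
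which gives $v_1\geq k-2$ and $v_2\geq k-3$.
\end{proof}

The theorem allows the rule to leave seats empty, as MES does. With more
proposers, it also excludes approximate equilibria.

\begin{corollary}\label{cor:approx}
Let $k\geq5$. For each anonymous JR rule for budget $k$ that is independent
of losers, there is a PSG such that in every strategy profile some proposer
has utility at most $1$ and can deviate to obtain at least $k-3$.
\end{corollary}
\begin{proof}
In the game above, give each inner project and each project of $\cK$ to a
new proposer who owns nothing else and, thus, has to submit it. Now
Lemma~\ref{lem:resize} applies to every profile. The one of $P_1$ and $P_2$
whom the parity of $|x|$ does not favor has utility at most $1$. By
reversing the decision about their switch and submitting all their other
projects, this proposer obtains $\mu+1\geq k-3$.
\end{proof}

\subsection{Approximate Representation}

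For $\alpha\geq2$, every bundle may contain several switches. A proposer can
then withdraw part of a bundle, and Lemma~\ref{lem:gadget} says nothing
about what happens next. We get around this by counting. The gadget has
$2^t$ very different outcomes but only $O(\alpha t)$ switches, and we show
that equilibria cannot be guaranteed when there are many more such outcomes
than switches.

Let $T$ be a finite set and let $I\subseteq T$. An \emph{$I$-cube} is a
family $\{X_0\cup X : X\subseteq I\}$, where $X_0\subseteq T\setminus I$.
Its dimension is $|I|$. In total there are $3^{|T|}$ cubes. Following
Lawrence~\cite{lawrence}, we call a family $Y\subseteq2^T$ \emph{lopsided}
if for each $I\subseteq T$, either $Y$ contains an $I$-cube or
$2^T\setminus Y$ contains a $(T\setminus I)$-cube. The next fact is known
(see~\cite{bcdk}); for completeness, we prove it in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:euler}
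If $Y$ is lopsided and nonempty, then
$\sum_{Q\subseteq Y}(-1)^{\dim Q}=1$, where the sum is over all the cubes
contained in $Y$.
\end{lemma}

We also use two classic facts about a nonempty polytope $\Phi$, whose faces
include $\Phi$ itself~\cite{grunbaum}. First, it has at least
$2^{\dim\Phi+1}-1$ nonempty faces. Second, by Euler's relation, the sum of
$(-1)^{\dim\Psi}$ over its nonempty faces $\Psi$ is $1$.

\begin{lemma}\label{lem:saddle}
Let $|T|=m\geq1$ and $D>2m$. Let $z\colon2^T\to\{0,1\}^D$ be a function
whose image contains all $D$ unit vectors. Then there are
$\lambda\in\mathbb{Z}^D$ and $I\subseteq T$ such that
$g(X)=\lambda\cdot z(X)$ satisfies
\[
\min_{X_2\subseteq T\setminus I}\ \max_{X_1\subseteq I}g(X_1\cup X_2)
\ \geq\ 1+
\max_{X_1\subseteq I}\ \min_{X_2\subseteq T\setminus I}g(X_1\cup X_2).
\]
\end{lemma}
\begin{proof}
Suppose otherwise. The min-max is never below the max-min and both are
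integers, so they are equal for all $\lambda$ and $I$. Let $\Pi$ be the
convex hull of the image of $z$. Its dimension is at least $D-1$.

Take a nonempty face $\Phi$ of $\Pi$ and let $Y_\Phi=\{X : z(X)\in\Phi\}$.
This family is nonempty, and we claim that it is lopsided. As $\Pi$ has
integer vertices, there is an integer vector $\lambda$ whose maximizers over
$\Pi$ are exactly the points of $\Phi$. Then $Y_\Phi$ is the set of
maximizers of $g$. Fix $I\subseteq T$. If the common value of the min-max and
the max-min is the maximum of $g$, then $Y_\Phi$ contains a
$(T\setminus I)$-cube. If it is smaller, then the complement of $Y_\Phi$
contains an $I$-cube. As $I$ was arbitrary, the claim follows.

Let the \emph{carrier} of a cube $Q$ be the smallest face of $\Pi$ that
contains $z(Q)$. For a face $\Psi$, let $\sigma(\Psi)$ be the sum of
$(-1)^{\dim Q}$ over the cubes with carrier $\Psi$. A cube lies in $Y_\Phi$
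exactly if its carrier lies in $\Phi$. So, by Lemma~\ref{lem:euler}, for each
nonempty face $\Phi$ we have
\[
\sum_{\emptyset\neq\Psi\subseteq\Phi}\sigma(\Psi)=1 ,
\]
where $\Psi$ ranges over faces. By Euler's relation and induction on the
dimension, $\sigma(\Phi)=(-1)^{\dim\Phi}\neq0$. Hence every nonempty face of
$\Pi$ is the carrier of some cube, and $2^D-1\leq3^m$. This is false, since
$2^D-1\geq2\cdot4^m-1$.
\end{proof}

\begin{theorem}\label{thm:alpha}
For each $\alpha\geq1$ there is a $k_0$ such that the following holds for all
$k\geq k_0$. For each exhaustive rule for budget $k$ that is anonymous, is
independent of losers, and satisfies $\alpha$-JR, there is a PSG with two
proposers and no NE.
\end{theorem}
\begin{proof}
Fix a positive integer $t$ with $2^t>16\alpha t$. Below, ``large'' means
large in terms of $\alpha$ alone. For large $k$, the number
$N=\lceil k/\alpha\rceil-1$ is at least $k/(2\alpha)$.

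\step{The Gadget}
Apply Lemma~\ref{lem:gadget}. Fewer than $k/(8\alpha)\leq N/4$ of the numbers
$e_j$ exceed $8\alpha$. So, for large $k$, we can take
$h=\lfloor N/2\rfloor+1$ and $a_1<\dots<a_t<h$ with $e_{a_r}\leq8\alpha$ for
each $r$. The resulting switch list has $m\leq8\alpha t$ switches, and
$\mu\geq N/2$. Let $R=2^{2^m}+m$.

The \emph{pattern} of an outer project $c$ is the family
$\{X\subseteq T : c\in W(X)\}$. For $Z\subseteq2^T$, let $n_Z$ be the number
of outer projects with pattern $Z$. For each $x\subseteq[t]$, the set $W(X^x)$
contains $\mu$ outer projects from $\cF_x$, and none of them belongs to
$W(X^y)$ for $y\neq x$. There are at most $R$ patterns, so there is a pattern
$Z_x$ with $n_{Z_x}\geq N/(2R)$ that contains $X^x$ but no $X^y$ with
$y\neq x$.

Define a vector $z(X)$ with one coordinate for each $x\subseteq[t]$, equal to
$1$ if $X\in Z_x$ and to $0$ otherwise. The vectors $z(X^x)$ are the unit
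vectors and $2^t>2m$, so Lemma~\ref{lem:saddle} provides $\lambda$, $I$, and
$g$. Up to renaming the switches, there are only finitely many functions $z$
with $m\leq8\alpha t$. Hence we may assume that the numbers $|\lambda_x|$ are
bounded in terms of $\alpha$, as is $R$. Thus, for large $k$, we have
$2R|\lambda_x|\leq\lfloor n_{Z_x}/2\rfloor$ for each $x$.

\step{Construction}
We form a switch game where $P_1$ owns the switches in $I$ and $P_2$ owns the
others. For each $x$, proposer $P_1$ gets
$\lfloor n_{Z_x}/2\rfloor+2R\lambda_x$ of the outer projects with pattern
$Z_x$. For each other pattern $Z$, they get $\lfloor n_Z/2\rfloor$ of the outer
projects with this pattern. All the remaining outer projects go to $P_2$.

\step{Correctness}
The rule is exhaustive, so $|W(X)|=k$ for every $X\subseteq T$. The set $W(X)$
consists of at most $m$ switches and of the outer projects whose patterns
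contain $X$. Apart from the terms $2R\lambda_x$, each switch and each pattern
moves the share of $P_1$ away from $k/2$ by at most $1/2$. Therefore
\[
\Bigl|\,|W(X)\cap P_1|-\tfrac{k}{2}-2R\,g(X)\Bigr|\leq\tfrac{R}{2}
\qquad\text{for each }X\subseteq T .
\]
Let $g^+$ and $g^-$ be the min-max and the max-min from
Lemma~\ref{lem:saddle}. Since $|W(X)\cap P_2|=k-|W(X)\cap P_1|$, we get
\[
v_1\geq\tfrac{k}{2}+2Rg^+-\tfrac{R}{2}
\qquad\text{and}\qquad
v_2\geq\tfrac{k}{2}-2Rg^--\tfrac{R}{2}.
\]
As $g^+\geq g^-+1$, we have $v_1+v_2\geq k+R$. By Lemma~\ref{lem:game}, there
is no NE.
\end{proof}

Both theorems require the budget to be large relative to $\alpha$. At least for
rules that may leave seats empty, some such condition is necessary.

\begin{proposition}\label{prop:third}
For $k\geq2$ and $\alpha>k/3$, there is an anonymous $\alpha$-JR rule for budget
$k$ that is independent of losers and under which every PSG has an NE.
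\end{proposition}
\begin{proof}
The rule selects the first project with more than $n/3$ supporters, and then the
first project with more than $n/3$ unrepresented supporters. It stops early if the
required project does not exist. It is anonymous and independent of losers, and it
leaves no project with more than $n/3$ unrepresented supporters.

If no project in the game has more than $n/3$ supporters, then every profile is an
NE. Otherwise, say that $P_1$ owns the first such project, $c$, and let the other
proposers submit everything. If $P_1$ has a strategy that wins two seats, then
playing it gives an NE, as the others can only delete losers. If not, then full
submission is a best response for $P_1$. No one else can then displace $c$, and the
second seat goes to the first submitted project of a fixed set, so withholding does
not help to win it.
\end{proof}

For JR, this settles the case $k=2$, and BasicAV settles $k=1$. We leave $k=3$ and
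$k=4$ open.

\section{Proposer-Aware Rules}\label{sec:aware}

So far, the rule has only seen the union of the submitted sets, and our proofs used
this by dividing the projects after the outcomes were known. Yet a city usually
knows who filed each proposal. A \emph{proposer-aware rule} receives the tuple
$(s_1,\dots,s_\ell)$ together with the election. All the axioms extend to such
rules verbatim, and now the conflict disappears.

\begin{theorem}\label{thm:aware}
For each budget $k$, there is a deterministic proposer-aware rule that is
exhaustive, anonymous, and independent of losers, satisfies PJR, and makes
submitting all projects a weakly dominant strategy for every proposer.
\end{theorem}
\begin{proof}
We combine a serial dictatorship with the idea that voters buy projects with
virtual money~\cite{ps,online}.

\step{Construction}
Each voter starts with $k/n$ units of money. A set of projects is \emph{affordable}
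if the voters can pay $1$ for each of them from their current funds, with everyone
paying only for projects that they approve. For $i=1,\dots,\ell$, the rule buys an
affordable subset of $s_i$ of the largest possible size $b_i$, breaking ties by a
fixed order on sets of names. Among the valid payments for this set, it uses the
unique one that minimizes the sum of squares of the amounts paid by each voter for
each project. This phase selects at most $k$ projects. The rule then fills the free
seats with unselected projects of $s_\ell$, then of $s_{\ell-1}$, and so on, each
time in the order of their names.

\step{Correctness}
The rule is exhaustive and anonymous. Deleting losers changes neither the purchased
sets nor the filling, so it is independent of losers.

For PJR, take a $j$-cohesive group. If all its commonly approved projects win, we are
done. Otherwise, let $c\in s_i$ be one that loses. After step $i$ the supporters of
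$c$ hold less than one unit in total, as otherwise a larger subset of $s_i$ would
have been affordable. The group started with at least $j$ units, so it has spent more
than $j-1$. Hence it has paid for at least $j$ winners.

Finally, $P_i$ receives a seat in the filling phase only after all the projects of
$s_{i+1},\dots,s_\ell$ have been selected. So the utility of $P_i$ is
\[
\min\Bigl(|s_i|,\ \max\Bigl(b_i,\ k-\sum_{j<i}b_j-\sum_{j>i}|s_j|\Bigr)\Bigr).
\]
The numbers $b_j$ for $j<i$, and the funds available at step $i$, do not depend on
$s_i$. Hence enlarging $s_i$ decreases neither $b_i$ nor this expression.
\end{proof}

The rule treats the proposers unequally, and we make no claim about computing it
efficiently. Drawing the order of the proposers at random makes it symmetric and
preserves both PJR and the dominant strategies. However, PJR cannot be replaced with
EJR.

\begin{theorem}\label{thm:ejr}
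There is an election with two proposers in which full submission is not an NE under
any proposer-aware rule that satisfies EJR. This also holds for randomized rules all
of whose possible outcomes satisfy EJR, if the proposers maximize expected utility.
\end{theorem}
\begin{proof}
We let $k=98$ and $n=196$, so $n/k=2$.

\step{Construction}
The voters form disjoint groups $V_0$, $V_1$, and $V_2$, of sizes $84$, $56$, and $56$.
For $i\in\{1,2\}$, proposer $P_i$ owns $28$ \emph{popular projects} with support $V_i$.
Further, for each $u\in V_0$ and $u'\in V_i$, they own a \emph{pair project} with support
$\{u,u'\}$.

\step{Correctness}
Under full submission some proposer, by symmetry say $P_1$, has expected utility at most
$49$. Let $P_1$ withhold their popular projects. We show that every EJR outcome then
contains at least $56$ projects of $P_1$.

Suppose that one contains fewer. Then some voter $u'\in V_1$ is unrepresented. For each
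$u\in V_0$ the group $\{u,u'\}$ is $1$-cohesive, so all the voters of $V_0$ are
represented. This takes at least $84$ pair projects, so at most $14$ popular projects
win. Further, at most $98/7=14$ voters of $V_2$ approve seven or more winning pair
projects. Thus at least $42$ voters of $V_2$ approve at most $14+6=20$ winners each. These
voters share $28$ projects, so they form a $21$-cohesive group, which contradicts EJR.
\end{proof}

Note that Theorem~\ref{thm:ejr} only concerns full submission and does not exclude other
equilibria.

\section{Related Work}\label{sec:related}

The closest work is that of Faliszewski et al.~\cite{psg}, who introduced PSGs. They give
games without equilibria, also based on matching pennies, for Phragm\'en, MES, and the
Thiele rules other than BasicAV. Their games are small and rely on the definitions of
these rules. Ours are large, but follow from axioms alone. Other strategic decisions of
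proposers have also been analyzed for specific rules, namely choosing
costs~\cite{costs} and merging proposals~\cite{merging}. This line of research goes back
to strategic candidacy~\cite{djl}, whose multiwinner variant is due to Obraztsova et
al.~\cite{opeg}.

Oh and Peters~\cite{op} study committees from which some winners resign. As we recall
their result, JR is incompatible with requiring that the other winners keep their seats
when the rule is rerun. For exhaustive rules that are independent of losers, this
requirement makes full submission a dominant strategy. We rule out the weaker property that
some equilibrium exists, also for approximate JR, but we need anonymity and independence of
losers. On the voters' side, Peters~\cite{peters} shows that proportionality conflicts with
strategyproofness, given a weak efficiency condition.

Several of our tools are borrowed. Besides the Ramsey argument~\cite{ns} and lopsided
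sets~\cite{lawrence,bcdk}, we pin down outcomes by combining symmetry with the deletion of
losers. Aziz, Lederer, and Vollen~\cite{alv} do this for manipulation by voters in budget
division. The first phase of our proposer-aware rule is a batch version of the greedy
budgeting rule of Do et al.~\cite{online}, who also found that PJR is attainable and EJR is
not, in their case for online elections. Mechanisms that discourage owners from hiding items
were studied for the knapsack problem by Feigenbaum and Johnson~\cite{fj}.

\section{Conclusion}\label{sec:conclusion}

Among deterministic rules that are anonymous and independent of losers, JR alone forces
some submission games to have no pure equilibrium, for every budget of at least five. For
exhaustive rules and large budgets, relaxing JR by a constant factor does not help. Telling
the rule who submitted each project does help, and even gives dominant strategies together
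with PJR.

We do not know whether anonymity or independence of losers can be dropped from
Theorems~\ref{thm:jr} and~\ref{thm:alpha}, or whether the latter holds for rules that leave
seats empty. Proposition~\ref{prop:third} protects every group of more than a third of the
voters, and it would be interesting to learn if this fraction is the best possible. Our games
have a number of voters at least exponential in $k$, so they are compatible with the empirical
finding that equilibria are common~\cite{psg}. Finally, it remains open whether some
proposer-aware EJR rule always has an equilibrium.

\begin{thebibliography}{99}

\bibitem{jr}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2), 2017.

\bibitem{alv}
H.~Aziz, P.~Lederer, and J.~Vollen.
Approximate strategyproofness in approval-based budget division.
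arXiv:2605.11736, 2026.

\bibitem{bcdk}
H.-J.~Bandelt, V.~Chepoi, A.~Dress, and J.~Koolen.
Combinatorics of lopsided sets.
\emph{European Journal of Combinatorics}, 27(5), 2006.

\bibitem{online}
V.~Do, M.~Hervouin, J.~Lang, and P.~Skowron.
Online approval committee elections. In \emph{IJCAI}, 2022.

\bibitem{djl}
B.~Dutta, M.~O.~Jackson, and M.~Le~Breton.
Strategic candidacy and voting procedures. \emph{Econometrica}, 69(4), 2001.

\bibitem{psg}
P.~Faliszewski, \L.~Janeczko, A.~Kaczmarczyk, G.~Lisowski, and G.~Pierczy\'nski.
Project submission games in participatory budgeting. arXiv:2508.09741, 2025.

\bibitem{costs}
P.~Faliszewski, \L.~Janeczko, A.~Kaczmarczyk, G.~Lisowski, P.~Skowron, and S.~Szufa.
Strategic cost selection in participatory budgeting. arXiv:2407.18092, 2024.

\bibitem{merging}
P.~Faliszewski, \L.~Janeczko, G.~Lisowski, G.~Pierczy\'nski, and Z.~Pishbin.
Strategic merging of project proposals in participatory budgeting.
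arXiv:2612.10872, 2026.

\bibitem{fj}
I.~Feigenbaum and M.~P.~Johnson. Selfish knapsack. In \emph{AAAI}, 2017.

\bibitem{grunbaum}
B.~Gr\"unbaum. \emph{Convex Polytopes}. Springer, second edition, 2003.

\bibitem{book}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{lawrence}
J.~Lawrence. Lopsided sets and orthant-intersection by convex sets.
\emph{Pacific Journal of Mathematics}, 104(1):155--173, 1983.

\bibitem{ns}
M.~Naor and L.~Stockmeyer. What can be computed locally?
\emph{SIAM Journal on Computing}, 24(6), 1995.

\bibitem{opeg}
S.~Obraztsova, M.~Polukarov, E.~Elkind, and M.~Grzesiuk.
Multiwinner candidacy games. In \emph{AAMAS}, 2020.

\bibitem{op}
Y.~Oh and D.~Peters.
Candidate resignation monotonicity in approval-based committee elections.
Preprint, 2026. Title and result cited from memory.

\bibitem{peters}
D.~Peters. Proportionality and strategyproofness in multiwinner elections.
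In \emph{AAMAS}, 2018. Revised version: arXiv:2104.08594.

\bibitem{ps}
D.~Peters and P.~Skowron. Proportionality and the limits of welfarism.
In \emph{EC}, 2020.

\bibitem{pjr}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A.~Fisteus,
P.~Basanta~Val, and P.~Skowron.
Proportional justified representation. In \emph{AAAI}, 2017.

\end{thebibliography}

\appendix
\section{Omitted Proof}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Write $\chi(Y)$ for the sum in the statement. We use induction on $|T|$, and the case
$T=\emptyset$ is immediate. Fix $c\in T$, let $T'=T\setminus\{c\}$, and define
\[
Y_0=\{X\subseteq T' : X\in Y\},\qquad
Y_1=\{X\subseteq T' : X\cup\{c\}\in Y\}.
\]
Sorting the cubes by whether $c$ is absent, present, or free in them, we get
\[
\chi(Y)=\chi(Y_0)+\chi(Y_1)-\chi(Y_0\cap Y_1).
\]
We check that the three families on the right are lopsided in $2^{T'}$. Let
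$I\subseteq T'$ and $J=T'\setminus I$.

If $Y$ contains an $(I\cup\{c\})$-cube, then $Y_0\cap Y_1$ contains an $I$-cube. If not,
then some $J$-cube avoids $Y$, so some $J$-cube avoids $Y_0$ or $Y_1$, and hence avoids
$Y_0\cap Y_1$. Thus $Y_0\cap Y_1$ is lopsided.

Suppose that $Y_0$ contains no $I$-cube and that no $J$-cube avoids it. Applying the
lopsidedness of $Y$ to $I\cup\{c\}$, we find a $J$-cube that avoids $Y_1$. Applying it to
$I$, we find an $I$-cube inside $Y_1$. This is impossible, because in $2^{T'}$ every
$I$-cube meets every $J$-cube. Hence $Y_0$ is lopsided and, by symmetry, so is $Y_1$.

If one of $Y_0$ and $Y_1$ is empty, then the other is not, and induction gives
$\chi(Y)=1$. Otherwise no $T'$-cube avoids $Y$, so $Y$ contains a $\{c\}$-cube and
$Y_0\cap Y_1\neq\emptyset$. Then induction gives $\chi(Y)=1+1-1=1$.
\end{proof}

\end{document}
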